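# Fault Diagnosis by Control Allocation: the critical switching rate for time-varying faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the control allocation of an overactuated system must be switched to identify time-varying faults without changing the commanded effect. The effector model is linear, the faults are multiplicative and act on disjoint clusters of inputs, and an observer supplies one reading of the effect error per switching period. A formula over partitions of the clusters gives an index $\eta\in[0,1]$. Under a constant command attainable strictly inside the input limits, faults of bandwidth $\Omega$ can be stably identified if the period is below $\pi\eta/\Omega$, and cannot if it is above. Under arbitrary causal commands that leave an input margin, a small random null-space dither reaches the threshold of the worst command, with high probability and with a delay logarithmic in the accuracy. The index is computed for a marine vessel and a hexarotor.

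## 1 Introduction

Ships and aircraft often carry more effectors than controlled degrees of freedom, and a control allocation module decides how a requested force and moment is shared among them [1]. This surplus allows the load of a faulty device to be moved to healthy ones. It also makes the fault harder to locate, because different devices can cause the same error in the control effect. Cristofaro and Johansen [2, 3] designed banks of unknown input observers to isolate up to $k_0-1$ simultaneous faults, where $k_0$ is at most the number of control effects. They also proposed to assist the diagnosis by cycling through several input patterns, each held for a prescribed time. Cao, Zhang and He [4] showed that changing the allocation can increase the number of isolable faults. In flight control, signals have long been injected in the null space of the effectiveness matrix to improve parameter estimates [5, 6]. To our knowledge, it was not known how short the holding time must be when the faults evolve while the patterns are being tried.

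The aim of this paper is to answer that question for every effectiveness matrix, every division of the inputs into clusters and every command, when the whole effect error is read once per switching period. The answer is an index $\eta$, computable in polynomial time, with three properties.

- One generic allocation reveals at least a fraction $\eta$ of the dimension of every subspace of faults (Theorem 3.1).
- For every linear model of the fault evolution, a null-space dither reveals as many degrees of freedom as dedicated sensors on all clusters that are switched on, together and at random, with duty cycle $\eta$. This holds in closed loop, provided the nominal inputs keep a margin from their limits, and $\eta$ cannot be increased (Theorem 3.2).
- Under the same margin condition, the critical switching rate for band-limited faults is $1/\eta$ times their Nyquist rate (Theorem 3.3).

The index is not the ratio of equations to unknowns. For a hovering hexarotor that ratio is $2/3$, while $\eta=1/3$.

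The main step is a dimension identity with a real parameter $\eta$ (Lemma 3.1). When $1/\eta$ is an integer it can be derived from Lovász's description of Dilworth truncations [7, 8], which would suffice for constant faults. The case $\eta=1/2$ corresponds to the formula for the amoeba dimension of a linear space [9]. Time-varying faults require all values of $\eta$, for which the identity appears to be new. Its proof uses logarithmic forms, as in [10], and initial degenerations from tropical geometry. The comparison with sensors is modelled on the comparison of channels with erasure channels [11], and uses a subspace condition of Brascamp–Lieb type [12]. The lower bound on the rate is a dimension count in the style of Landau [13].

Section 2 introduces the model and the allocation law. Section 3 contains the three theorems and their proofs. Section 4 treats the vessel of [2] and the hexarotor.

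## 2 Control allocation setup

We consider the system
$$\dot x(t)=Ax(t)+BG\Delta(t)u(t),\qquad y(t)=Cx(t),$$
where $u\in\mathbb U\subseteq\mathbb R^m$ and $G\in\mathbb R^{k\times m}$ has rank $k<m$. The inputs form $q$ disjoint clusters, so that $u=(u^1,\dots,u^q)$ and $G=[G_1\ \cdots\ G_q]$. A cluster may be a single actuator, or for instance the two force components of an azimuth thruster. The matrix $\Delta(t)$ multiplies $u^j$ by an unknown scalar $\delta_j(t)$.

Let $S\subseteq\{1,\dots,q\}$ be the nonempty set of clusters that may be faulty, possibly all of them. We put $s=|S|$ and $\delta=(\delta_j)_{j\in S}$, and assume $\delta_j\equiv1$ outside $S$. The error in the control effect is then
$$G(\Delta-I)u=M(u)(\delta-\mathbf 1),\qquad M(u)=[G_ju^j]_{j\in S}\in\mathbb R^{k\times s}.$$
The input equals $u_n$ on $[(n-1)h,nh)$, where $h$ is the switching period. It must produce the commanded effect exactly: $Gu_n=\tau_n$.

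The estimation error of an unknown input observer obeys $\dot e=Fe+RBG(\Delta-I)u$, with design matrices $F,R$ [2]. We assume that $e(0)=0$, that $CRB$ has full column rank, and that $FRB=-\mu RB$ for some $\mu>0$. If the state is measured and $B$ has full column rank, one can take $R=I$ and $F=-\mu I$. Under these assumptions $e=RB\varrho$, where
$$\dot\varrho=-\mu\varrho+M(u)(\delta-\mathbf 1),$$
and $\varrho$ is recovered from the residual $Ce$. After normalization, the difference $\varrho(nh)-e^{-\mu h}\varrho(nh-h)$ gives the *reading*
$$r_n=M(u_n)f_n+\xi_n,\qquad f_n=\frac{\mu}{1-e^{-\mu h}}\int_0^he^{-\mu t}\big(\delta(nh-t)-\mathbf 1\big)\,dt. \tag{1}$$
The term $\xi_n$ collects noise and disturbances. All our results, including the lower bounds, concern diagnosis from the readings (1).

For $0<\beta<1$, let $\mathcal B_\beta$ be the space of bounded sequences $f:\mathbb Z\to\mathbb R^S$ whose Fourier transform is supported in $[-\pi\beta,\pi\beta]$. We write $\|f\|_\infty=\sup_n|f_n|$. If $\delta$ is bounded with spectrum in $[-\Omega,\Omega]$ and
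$$\beta=\Omega h/\pi<1,$$
then $f\in\mathcal B_\beta$. The frequency response of the average in (1) never vanishes, so $f$ determines $\delta$ by the sampling theorem. For $\Omega h\ge\pi$, aliasing already prevents the identification of $\delta$.

**Definition 2.1.** Let $\bar{\mathbb U}$ be a nonempty compact subset of the interior of $\mathbb U$. Let $\mathcal Z$ be a closed ball in $\ker G$, centred at the origin and of any positive radius, such that $\bar{\mathbb U}+\mathcal Z\subseteq\mathbb U$. A *dithered allocation* is a sequence $u_n=\bar u_n+z_n$ in which $\bar u_n\in\bar{\mathbb U}$, and $z_n$ is uniform on $\mathcal Z$ and independent of $(\bar u_1,\dots,\bar u_n,z_1,\dots,z_{n-1})$.

The nominal input $\bar u_n$ may come from any controller and any allocation method. In particular, it may depend on the faults and on past dithers. The dither leaves the commanded effect $\tau_n=G\bar u_n$ unchanged.

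## 3 Fault detection and isolation

### 3.1 The diagnosability index

For $P\subseteq\{1,\dots,q\}$, let $\mathcal G_P$ be the span of the columns of the matrices $G_j$, $j\in P$. If $Gu=\tau$, the effect produced by the clusters in $P$ must lie in
$$\Lambda_\tau(P)=\mathcal G_P\cap(\mathcal G_{P^c}+\mathbb R\tau),\qquad P^c=\{1,\dots,q\}\setminus P.$$

**Definition 3.1.** The *diagnosability index* of $S$ at the command $\tau$ is
$$\eta_S(\tau)=\min\left\{1,\ \min_{P_1,\dots,P_\ell}\frac{\dim\big(\Lambda_\tau(P_1)+\dots+\Lambda_\tau(P_\ell)\big)}{\ell}\right\}, \tag{2}$$
where the inner minimum is over all families of $\ell\ge1$ disjoint nonempty subsets of $S$.

If $\eta_S(\tau)<1$, let $L^\star\subseteq\mathbb R^S$ be the span of the indicator vectors of an optimal family. Otherwise let $L^\star=\mathbb R^S$. Since $M(u)\mathbf 1_P\in\Lambda_\tau(P)$, we have
$$\dim M(u)L^\star\le\eta_S(\tau)\dim L^\star\qquad\text{whenever }Gu=\tau. \tag{3}$$
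We shall prove that no subspace of faults is harder to observe than these common mode faults.

**Notation.** Let the coordinates of $\mathbb C^p$ be divided into nonempty blocks indexed by a set $E$, and identify $\mathbb C^E$ with the vectors that are constant on each block. Products and powers of vectors are taken coordinatewise. For $Q\subseteq E$, a subscript $Q$ denotes projection on the blocks in $Q$, and $\mathbb C^Q$ is the set of vectors of $\mathbb C^E$ supported on $Q$. For subspaces $\mathcal K\subseteq\mathbb C^p$ and $L\subseteq\mathbb C^E$ we put
$$\varphi(\mathcal K,L)=\max_{u\in\mathcal K}\dim(\mathcal K+uL).$$
This maximum is attained on a Zariski open dense subset of $\mathcal K$.

We use the following theorem of Orlik and Solomon [14]. Suppose no coordinate vanishes identically on $\mathcal K$, and map the exterior algebra $\bigwedge\mathbb C^p$ to differential forms on $\mathcal K$ by $\mathbf e_i\mapsto du_i/u_i$. Then the kernel is generated by elements with integer coefficients, namely the boundaries of the products $\mathbf e_{i_1}\wedge\dots\wedge\mathbf e_{i_j}$ for which $u_{i_1},\dots,u_{i_j}$ are linearly dependent on $\mathcal K$.

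**Lemma 3.1.** *For every subspace $\mathcal K\subseteq\mathbb C^p$ and every $\eta\in[0,1]$,*
$$\min_{L\subseteq\mathbb C^E}\big(\varphi(\mathcal K,L)-\eta\dim L\big)=\min_{\mathcal P}\sum_{P\in\mathcal P}(\dim\mathcal K_P-\eta), \tag{4}$$
*where $\mathcal P$ ranges over the partitions of $E$.*

*Proof.* If $L$ is spanned by the indicator vectors of $\mathcal P$, then $\mathcal K+uL\subseteq\bigoplus_P\mathcal K_P$. This proves $\le$.

We prove $\ge$ by induction on $|E|$, the case $|E|=1$ being immediate. Suppose that for some minimizer $L$ there is a proper nonempty $Q\subset E$, with complement $Q'$, such that
$$\varphi(\mathcal K,L)\ge\varphi(\mathcal K_Q,L\cap\mathbb C^Q)+\varphi(\mathcal K_{Q'},L_{Q'}). \tag{5}$$
Since $\dim L=\dim(L\cap\mathbb C^Q)+\dim L_{Q'}$, we can apply the induction hypothesis to $Q$ and $Q'$ and join the two partitions. So it is enough to establish (5).

If $\mathcal K$ vanishes on a block, (5) holds with $Q$ equal to that block. Otherwise we delete the coordinates that vanish on $\mathcal K$, which changes neither side of (4). With $\mathbb T=(\mathbb C\setminus\{0\})^p$, the set $X=\mathcal K\cap\mathbb T$ is then dense in $\mathcal K$.

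*Step 1: some minimizer is rational.* Evaluation at a common generic $u$ shows that
$$\varphi(\mathcal K,L+L')+\varphi(\mathcal K,L\cap L')\le\varphi(\mathcal K,L)+\varphi(\mathcal K,L').$$
Hence a sum of minimizers is a minimizer, and there is a largest one, which we call $L$. It contains $\mathbf 1$, because adding $\mathbf 1$ does not change $\varphi$.

Let $L^\perp\subseteq\mathbb C^p$ be the annihilator of $L$ for the pairing $\sum_ia_iv_i$. The number $\varphi(\mathcal K,L)-\dim L$ is the generic rank of $u^{-1}\mathcal K\to\mathbb C^p/L$. By duality, it is the generic dimension of the span of the forms $\sum_ia_i\,du_i/u_i$, $a\in L^\perp$. It is therefore the largest $j$ for which $\bigwedge^jL^\perp$ is not contained in the Orlik–Solomon kernel.

That kernel is defined over $\mathbb Q$. Consequently $\varphi(\mathcal K,L)$ does not change when a field automorphism of $\mathbb C$ is applied to $L$, with $\mathcal K$ held fixed. Every automorphism thus fixes the largest minimizer, and hence its reduced echelon basis. This basis must be rational.

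Write $\theta^a=\prod_i\theta_i^{a_i}$ for a monomial. The set
$$H=\{\theta\in\mathbb T:\ \theta^a=1\text{ for all }a\in L^\perp\cap\mathbb Z^p\}$$
is a subtorus with tangent space $L$. Let $Z$ be the Zariski closure of $XH$ in $\mathbb T$. It is irreducible and invariant under $H$. The differential of $(u,\theta)\mapsto u\theta$ has image $\theta(\mathcal K+uL)$, so
$$\dim Z=\varphi(\mathcal K,L).$$
The same formula applies to any linear space that meets its torus and any rational subspace.

If $\dim Z\ge\dim\mathcal K+\dim L-1$, then the left side of (4) is at least $\dim\mathcal K-\eta$, since $\dim L\ge1$ and $\eta\le1$. The trivial partition then finishes the proof. From now on we assume $\dim Z\le\dim\mathcal K+\dim L-2$.

*Step 2: degeneration along the fibres.* The image of $X$ in $\mathbb T/H$ has dimension at most $\dim X-2$. So for every $u\in X$ the fibre $X\cap uH$ has dimension at least two. This fibre is invariant under scalar multiplication, and therefore contains an irreducible curve on which the first coordinate is constant.

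Some other coordinate is nonconstant on this curve, so it has a zero on the associated compact Riemann surface. A local parameter $t$ at that zero gives points $v(t)\in X\cap uH$, for small $t\ne0$, with
$$v_i(t)=c_it^{w_i}(1+O(t)),\qquad c\in\mathbb T,\quad w\in\mathbb Z^p,\quad w_1=0,\quad w\ne0.$$
For $a\in L^\perp\cap\mathbb Z^p$ we have $v(t)^a=u^a$, which forces $\sum_ia_iw_i=0$ and $c^a=u^a$. Thus $w$ is a nonconstant vector of $L$, the vector $t^{-w}=(t^{-w_i})_i$ lies in $H$, and $u\in cH$.

As $t\to0$, the space $t^{-w}\mathcal K$ tends to a direct sum $\mathcal K^w=\bigoplus_j\mathcal K^{w,j}$. Here $\mathcal K^{w,j}$ is obtained by taking the vectors of $\mathcal K$ that vanish where $w_i>j$ and projecting them on the coordinates where $w_i=j$. Indeed, for such a vector $v$, the product $t^jt^{-w}v$ tends to this projection, and the dimensions of the summands add up to $\dim\mathcal K$.

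Put $X^w=\mathcal K^w\cap\mathbb T$. Since $t^{-w}X\subseteq Z$ and $Z$ is closed, $X^w\subseteq Z$. Moreover $c=\lim t^{-w}v(t)$ belongs to $X^w$, so $u\in X^wH$.

The space $\mathcal K^w$ depends only on the ordering of the entries of $w$. As $u$ varies, we have therefore covered $XH$ by finitely many subsets $X^wH$ of $Z$. By irreducibility one of them is dense in $Z$. We fix the corresponding $w$.

*Step 3: the splitting.* Let $Q$ be the set of blocks on which $w$ is largest. It is proper and nonempty. The top summand of $\mathcal K^w$ is $\mathcal K_Q$, so $X^w=X_1\times X_2$, where $X_1$ consists of the points of $\mathcal K_Q$ without zero coordinates. Let $H_1\subseteq H$ be the subtorus with tangent space $L\cap\mathbb C^Q$.

Project $Z$ on the blocks in $Q'$. The image has the same closure as $X_{Q'}H_{Q'}$, so its dimension is $\varphi(\mathcal K_{Q'},L_{Q'})$. The fibre through a point $(x_1,x_2)\theta\in X^wH$ contains $(X_1\times\{x_2\})H_1\theta$, which has dimension $\varphi(\mathcal K_Q,L\cap\mathbb C^Q)$. Such points are dense in $Z$, so the general fibre has at least this dimension. Adding the dimensions of the image and of the general fibre gives (5). ∎

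We now apply the lemma to the allocation problem. Let
$$\mathcal K=\{(u,u^0)\in\mathbb C^{m+1}:\ Gu=u^0\tau\}.$$
The blocks are the clusters in $S$ and one further block, labelled $0$, which contains $u^0$ and all the remaining inputs.

Let $P_0,\dots,P_\ell$ be a partition of the blocks with $0\in P_0$. Then $\bigoplus_{j\ge0}\mathcal K_{P_j}=\mathcal K+\sum_{j\ge1}\mathcal K_{P_j}$. The matrix $[G\ \ {-\tau}]$ has kernel $\mathcal K$, and for $j\ge1$ it maps $\mathcal K_{P_j}$ onto the complexification of $\Lambda_\tau(P_j)$. Hence
$$\sum_{j=0}^{\ell}\dim\mathcal K_{P_j}=\dim\mathcal K+\dim\sum_{j=1}^{\ell}\Lambda_\tau(P_j). \tag{6}$$
For $\eta=\eta_S(\tau)$, it follows that the right side of (4) equals $\dim\mathcal K-\eta$.

For any $L\subseteq\mathbb C^S$, the same matrix shows that
$$\varphi(\mathcal K,L\oplus\mathbb C\mathbf 1)=\dim\mathcal K+\max_{u\in\mathbb R^m,\ Gu=\tau}\dim M(u)L.$$
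We may restrict to real points with $u^0=1$ because their multiples are Zariski dense in $\mathcal K$. By (4), the last maximum is at least $\eta_S(\tau)\dim L$. It is attained outside a proper algebraic subset. Together with (3), this proves our first result.

**Theorem 3.1.** *For every command $\tau$ and every subspace $L\subseteq\mathbb C^S$, almost every real solution of $Gu=\tau$ satisfies*
$$\dim M(u)L\ge\eta_S(\tau)\dim L.$$
*No larger constant has this property.*

**Remark 3.1.** By (6), a number $\eta\in[0,1]$ is at most $\eta_S(\tau)$ exactly when the trivial partition is optimal in (4). The right side of (4) is a Dilworth truncation, which can be evaluated in polynomial time [15, Ch. 48]. Since $\eta_S(\tau)$ is a fraction with denominator at most $s$, it is computable in polynomial time from rational data.

### 3.2 Comparison with dedicated sensors

Consider a dithered allocation, and put
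$$M_n=M(u_n),\qquad\eta=\min_{\bar u\in\bar{\mathbb U}}\eta_S(G\bar u).$$
We first make Theorem 3.1 quantitative. We use the inequality of Brudnyi and Ganzburg [16]: if $z$ is uniform on a convex body in $\mathbb R^j$ and $\Theta\ne0$ is a real polynomial of degree at most $d$, then
$$\mathbb P\big(|\Theta(z)|\le t\sup|\Theta|\big)\le4j\,t^{1/d},$$
the supremum being taken over the body.

**Lemma 3.2.** *There is a constant $c_0$ such that, for all $\bar u\in\bar{\mathbb U}$ and all Hermitian $s\times s$ matrices $\Sigma\succeq0$,*
$$\mathbb E\log\det(I+M\Sigma M^*)\ge\eta\log\det(I+\Sigma)-c_0,$$
*where $M=M(\bar u+z)$ and $z$ is uniform on $\mathcal Z$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_s$ be the eigenvalues of $\Sigma$, and let $V$ be a corresponding unitary matrix of eigenvectors. For $J\subseteq\{1,\dots,s\}$, let $\gamma_J(z)$ be the Gram determinant of the columns of $MV$ indexed by $J$, with $\gamma_\emptyset=1$. Expansion in principal minors gives
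$$\det(I+M\Sigma M^*)=\sum_J\gamma_J\prod_{i\in J}\lambda_i.$$

Call $J$ *good* if $|J\cap\{1,\dots,i\}|\ge\eta i$ for all $i\le s$, and put $\Theta=\sum_{J\text{ good}}\gamma_J$. By Theorem 3.1, for almost every $z$ the first $i$ columns of $MV$ have rank at least $\eta i$, for every $i$. The indices at which this rank increases form a good set with $\gamma_J(z)>0$.

So $\Theta$ is a nonzero, nonnegative polynomial in $z$ of degree at most $2s$. Its coefficients depend continuously on $(\bar u,V)$, which ranges over a compact set. Therefore $\sup_{\mathcal Z}\Theta$ is bounded away from zero, and the Brudnyi–Ganzburg inequality gives a uniform lower bound on $\mathbb E\log\Theta$.

For a good $J$, let $J'=\{i\in J:\lambda_i>1\}$. Summation by parts gives
$$\sum_{i\in J'}\log\lambda_i\ge\eta\sum_{i=1}^s\log\max(1,\lambda_i)\ge\eta\log\det(I+\Sigma)-s\log2.$$
Also $\gamma_J\le\max(1,\|M\|)^{2s}\gamma_{J'}$, and $\|M\|$ is bounded. Keeping only the term $J'$ in the expansion and summing over good $J$, we get
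$$\det(I+M\Sigma M^*)\ge c\,\Theta\,\det(I+\Sigma)^\eta$$
with a uniform $c>0$. Take logarithms and expectations. ∎

Let $\mathcal F$ be any complex linear space of fault sequences $(f_1,\dots,f_N)$, with any inner product, and write $E_nf=f_n$. Let $\mathcal I\subseteq\{1,\dots,N\}$ contain each instant independently with probability $\eta$, independently of the allocation. Define
$$W=\sum_{n=1}^NE_n^*M_n^*M_nE_n,\qquad W_{\mathcal I}=\sum_{n\in\mathcal I}E_n^*E_n.$$
The first is the information matrix of the readings. The second is that of sensors which measure the whole vector $f_n$ at the instants in $\mathcal I$. Their kernels consist of the faults that go unseen.

We replace the sensors by readings one instant at a time, in chronological order. Put
$$W^{(n)}=\sum_{j\le n}E_j^*M_j^*M_jE_j+\sum_{j\in\mathcal I,\ j>n}E_j^*E_j,$$
so that $W^{(0)}=W_{\mathcal I}$ and $W^{(N)}=W$. Let $W'$ be $W^{(n)}$ without its $n$th term. Given $W'$ and $\bar u_n$, the dither $z_n$ is uniform and the event $n\in\mathcal I$ has probability $\eta$.

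With $L=E_n\ker W'$ we have
$$\dim\ker W^{(n-1)}-\dim\ker W^{(n)}=\dim M_nL-\mathbf 1_{\{n\in\mathcal I\}}\dim L.$$
By Theorem 3.1, almost surely $\dim M_nL\ge\eta\dim L$ for each of the finitely many values of $\mathcal I$. So the average of this difference over $\mathcal I$ is almost surely nonnegative.

Similarly, for $\varepsilon>0$ and $\Sigma=E_n(\varepsilon I+W')^{-1}E_n^*$,
$$\log\frac{\det(\varepsilon I+W^{(n)})}{\det(\varepsilon I+W^{(n-1)})}=\log\det(I+M_n\Sigma M_n^*)-\mathbf 1_{\{n\in\mathcal I\}}\log\det(I+\Sigma).$$
By Lemma 3.2 this has mean at least $-c_0$. Summing both relations over $n$ gives the two inequalities stated below.

To see that they are sharp, hold the command at a value where the index equals $\eta$, and let $\mathcal F$ consist of all sequences with values in the complexification of $L^\star$. By (3), $\dim\ker W\ge(1-\eta)\dim\mathcal F$. Sensors with a duty cycle $\eta'>\eta$ leave a kernel of mean dimension only $(1-\eta')\dim\mathcal F$. The first inequality therefore fails for $\eta'$, and the second fails as $\varepsilon\to0$.

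**Theorem 3.2.** *For every dithered allocation, every horizon $N$ and every linear fault model $\mathcal F$,*
$$\dim\ker W\le\mathbb E\dim\ker W_{\mathcal I}\qquad\text{almost surely},$$
*and for every $\varepsilon>0$,*
$$\mathbb E\log\det(\varepsilon I+W)\ge\mathbb E\log\det(\varepsilon I+W_{\mathcal I})-c_0N.$$
*The constant $c_0$ depends only on $G$, the clusters, $S$, $\bar{\mathbb U}$ and $\mathcal Z$. Neither statement remains true for a duty cycle larger than $\eta$.*

**Corollary 3.1.** *Let each component of $f$ belong to a $d$-dimensional space in which a nonzero sequence has fewer than $d$ zeros in $\{1,\dots,N\}$. If*
$$\eta N\ge d+\sqrt{2d\log(2sd)}+2\log(2sd),$$
*then, almost surely, $N$ noiseless readings of a dithered allocation determine every such $f$. If $\eta_S(\tau)N<d$, no inputs with $Gu_n=\tau$ do so.*

*Proof.* The sensors determine $f$ when $|\mathcal I|\ge d$. By Chernoff's bound,
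$$\mathbb E\dim\ker W_{\mathcal I}\le sd\,\exp\Big(-\frac{(\eta N-d)^2}{2\eta N}\Big)\le\frac12.$$
The integer $\dim\ker W$ is therefore almost surely zero. For the converse, the faults with values in $L^\star$ have $d\dim L^\star$ parameters, and (3) bounds the number of conditions imposed by each reading. ∎

The corollary covers polynomial drifts of degree less than $d$ and sums of $d$ real exponentials with known rates. For fixed $s$ and large $d$, such faults need $(1+o(1))\,d/\eta$ allocations under the worst command.

### 3.3 Critical switching period

Let $\zeta=e^{2\pi i/N}$. For $d\le N$, let $\Pi_d$ be the space of sequences $g_n=\psi(\zeta^n)$, where $\psi$ is a $\mathbb C^S$-valued polynomial of degree less than $d$. We use the norm $\|g\|^2=\sum_{n=1}^N|g_n|^2$.

**Lemma 3.3.** *Fix $0<\alpha<\eta$ and let $d=\lfloor\alpha N\rfloor$. For every dithered allocation, with probability $1-O(N^{-1/4}\log N)$,*
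$$\|g\|\le e^{N^{3/4}}\Big(\sum_{n=1}^N|M_ng_n|^2\Big)^{1/2}\qquad\text{for all }g\in\Pi_d.$$

*Proof.* Let $N$ be large, $j=\lceil\sqrt N\rceil$ and $d'=d+j$. We apply Theorem 3.2 to $\Pi_{d'}$ with $\varepsilon=e^{-N}$.

Conditionally on $|\mathcal I|\ge d'$, a random $d'$-subset $\mathcal I'$ of $\mathcal I$ is uniform among the $d'$-subsets of $\{1,\dots,N\}$. Vandermonde's formula gives
$$\det W_{\mathcal I}\ge\det W_{\mathcal I'}=\Big(N^{-d'}\prod_{n,n'\in\mathcal I',\ n\ne n'}|\zeta^n-\zeta^{n'}|\Big)^s.$$
Since $\prod_{n=1}^{N-1}|1-\zeta^n|=N$, the mean of $\log|\zeta^n-\zeta^{n'}|$ over distinct pairs is positive. So the conditional mean of $\log\det(\varepsilon I+W_{\mathcal I})$ is at least $-sN\log N$. The event $|\mathcal I|<d'$ has exponentially small probability, and on it the logarithm is at least $-sN^2$.

Choose a constant $c_1\ge1$ with $\varepsilon I+W\preceq c_1I$. By Theorem 3.2, the nonnegative variable
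$$Y=sN\log c_1-\log\det(\varepsilon I+W)$$
has mean $O(N\log N)$.

Suppose the claimed inequality fails for some $g_n=\psi(\zeta^n)$ with $\|g\|=1$. The maximum of $|\psi|$ on the unit circle is at least $N^{-1/2}$. By Bernstein's inequality, $|\psi|\ge\frac12N^{-1/2}$ on an arc of length $1/N$. Choose $j$ points on this arc at mutual distances at least $1/(2jN)$.

Let $\phi$ be a scalar polynomial of degree less than $j$ whose maximum modulus on the circle is one. By Lagrange interpolation, $|\phi|\ge j^{-1}(4jN)^{1-j}$ at one of the chosen points. The sequence $g'_n=\phi(\zeta^n)g_n$ lies in $\Pi_{d'}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|g'\|\ge\max_{|z|=1}|\phi(z)\psi(z)|\ge N^{-2j},$$
whereas $\sum_n|M_ng'_n|^2<e^{-2N^{3/4}}$.

The multiples of these sequences form a space of dimension $j$. Hence $\varepsilon I+W$ has $j$ eigenvalues that are at most $e^{-N}+N^{4j}e^{-2N^{3/4}}\le e^{-N^{3/4}}$. It follows that $Y\ge N^{5/4}$, and Markov's inequality completes the proof. ∎

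We pass to band-limited faults by periodization, a classical device of Lewitan. Let $f\in\mathcal B_\beta$, and let $\chi$ be a summable scalar sequence with spectrum in $[-\pi\epsilon,\pi\epsilon]$, where $\beta+\epsilon<1$. Put
$$g_n=\sum_{l\in\mathbb Z}\chi_{n+lN}f_{n+lN},\qquad D=\lfloor(\beta+\epsilon)N/2\rfloor. \tag{7}$$
The discrete Fourier coefficients of $g$ are samples of the transform of $\chi f$, which is supported in $[-\pi(\beta+\epsilon),\pi(\beta+\epsilon)]$. Therefore $(\zeta^{Dn}g_n)_n\in\Pi_{2D+1}$. The factor $\zeta^{Dn}$ affects none of the norms below. We write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

*Constant command.* Suppose that $\tau=G\bar u$ with $\bar u$ interior to $\mathbb U$, and that $\beta<\eta_S(\tau)$. Take $\epsilon=2/N$, so that $2D+1\le\beta N+3$. For large $N$, Corollary 3.1 with $\bar{\mathbb U}=\{\bar u\}$ provides inputs $u_1,\dots,u_N$ whose readings are injective on $\Pi_{2D+1}$. On that space we then have $\max_n|g_n|\le c\max_n|M_ng_n|$ for some $c$.

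Repeat these inputs periodically. Given any $n_0$, use $\chi_n=\operatorname{sinc}^2((n-n_0)/N)$ in (7). Then $g_{n_0}=f_{n_0}$. Since $\sum_l\chi_{n+lN}=1$, the vector $M_ng_n$ is a convex combination of noiseless readings of $f$. Hence
$$\|f\|_\infty\le c\,\sup_{n\in\mathbb Z}|M(u_n)f_n|\qquad\text{for all }f\in\mathcal B_\beta. \tag{8}$$

*Arbitrary commands.* Consider a dithered allocation with $\beta<\eta$, and fix $\epsilon>0$ such that $\alpha=\beta+2\epsilon<\eta$. Let $N$ be odd and large, and let $n_0=(N+1)/2$. In (7) we use
$$\chi_n=\operatorname{sinc}^b\big(\epsilon(n-n_0)/b\big),\qquad b=\lfloor\epsilon N/2\rfloor.$$
This sequence has spectrum in $[-\pi\epsilon,\pi\epsilon]$. It satisfies $\chi_{n_0}=1$, $|\chi_n|\le1$ and $|\chi_n|\le\big(N/(2\pi|n-n_0|)\big)^b$.

The sum of $|\chi_n|$ outside $\{1,\dots,N\}$ is thus $O(N\pi^{-b})$, which is at most $e^{-\epsilon N/3}$ for large $N$. Consequently
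$$\sum_{n=1}^N|g_n-\chi_nf_n|\le e^{-\epsilon N/3}\|f\|_\infty.$$
On the event of Lemma 3.3 we apply its inequality to $g$, and absorb constants and a factor $\sqrt N$ in the exponential. This gives
$$|f_{n_0}|\le e^{2N^{3/4}}\Big(\max_{1\le n\le N}|M(u_n)f_n|+e^{-\epsilon N/3}\|f\|_\infty\Big)\qquad\text{for all }f\in\mathcal B_\beta. \tag{9}$$

*Slow switching.* Suppose that $\beta>\eta_S(\tau)$, and let the $u_n$ be any inputs with $Gu_n=\tau$. Put $\ell=\dim L^\star$ and fix an integer $N_0\ge0$. The $N$-periodic elements of $\mathcal B_\beta$ with values in $L^\star$ form a space of dimension at least $\ell(\beta N-1)$.

By (3), the equations $M(u_n)f_n=0$ for $1\le n\le N$ impose at most $\eta_S(\tau)\ell N$ conditions. Requiring $f$ to vanish at the first and the last $N_0$ of these instants adds at most $2\ell N_0$ more. For large $N$ a nonzero solution remains, and its maximum is attained away from both ends of the window.

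We have proved the main result.

**Theorem 3.3.** *Consider the readings (1), with $0<\beta<1$.*

1. *If $\tau\in G(\operatorname{int}\mathbb U)$ and $\beta<\eta_S(\tau)$, there is a periodic sequence $u_n\in\mathbb U$, with $Gu_n=\tau$, for which (8) holds.*
2. *If $\beta<\min_{\bar u\in\bar{\mathbb U}}\eta_S(G\bar u)$, there is $\epsilon>0$ such that every dithered allocation satisfies (9), at the centre $n_0$ of a window of odd length $N$, with probability $1-O(N^{-1/4}\log N)$. The constants do not depend on how the nominal inputs are generated.*
3. *If $\beta>\eta_S(\tau)$, then for every $N_0$, all sufficiently large $N$, and all inputs with $Gu_n=\tau$, there is $f\in\mathcal B_\beta$ such that $M(u_n)f_n=0$ for $1\le n\le N$ and $|f_{n_0}|=\|f\|_\infty=1$ for some $N_0<n_0\le N-N_0$.*

*For a constant command in $G(\operatorname{int}\mathbb U)$ and faults of bandwidth $\Omega$, the critical switching period is therefore*
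$$h_{\rm crit}=\frac{\pi\,\eta_S(\tau)}{\Omega}.$$

**Remark 3.2 (noise and adaptation).** Suppose $|\xi_n|\le\sigma$ and $\|f\|_\infty\le1$. Take any estimate in the unit ball of $\mathcal B_\beta$ that fits the readings to within $\sigma$, and apply the theorem to its difference from $f$. In case 1 the error is at most $2c\sigma$. In case 2, a window of length $N\approx(3/\epsilon)\log(1/\sigma)$ gives an error $\sigma^{1-o(1)}$ at its centre, with probability tending to one as $\sigma\to0$.

Case 3 also covers inputs chosen from past readings. Run such a law under a fault $f^0$, with any random choices fixed, and construct $f$ from the resulting inputs. All the faults $f^0+tf$, $t\in\mathbb R$, then produce the same inputs and readings up to time $N$.

**Remark 3.3 (unknown fault locations).** Suppose at most $\nu$ clusters are faulty, but it is not known which. Two explanations of the readings differ on at most $2\nu$ clusters, and the same dither serves every set $S$. So the locations and sizes of the faults are identified whenever $\beta$ is below the least index over sets with $|S|=\min(2\nu,q)$.

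For a constant command and inputs fixed in advance, this threshold is exact. Indeed, the sequence in case 3 is a difference of two faults that affect at most $\nu$ clusters each and have equal readings.

As an example, let each cluster be a single input, and let any $k$ columns of $[G\ \ \tau]$ be independent. The projection of $\mathcal K$ on $i$ coordinates then has dimension $\min(i,\dim\mathcal K)$. By (6), the numerator in (2) is either at least $\ell$ or equal to $k$. Hence $\eta_S(\tau)=\min(1,k/s)$, and for $\beta<1$ the condition for $\nu$ faults is
$$\min(2\nu,m)\,\Omega h<\pi k.$$

**Remark 3.4.** The theorem does not decide the case $h=h_{\rm crit}$. Its constants are not optimized, and they depend on the dither radius and on the distance from the threshold. Input rate limits are not modelled.

## 4 Case study: overactuated marine vessel

The vessel of [2] has three azimuth thrusters $T_1,T_2,T_3$ and two tunnel thrusters $T_4,T_5$. Its state is measured, so the observer of Section 2 exists for the linearized model, and the environmental loads enter through $\xi_n$. With one cluster per thruster,
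$$G=\left[\begin{array}{rr|rr|rr|r|r}1&0&1&0&1&0&0&0\\0&1&0&1&0&1&1&1\\-5.91&-19.1&5.91&-19.1&0&18.5&30&35\end{array}\right].$$
The pair $T_4,T_5$ spans a plane, and every other pair spans $\mathbb R^3$. Therefore
$$\Lambda_\tau(P)=\mathcal G_P\quad\text{if }|P|\le2,\qquad\Lambda_\tau(P)=\mathcal G_{P^c}+\mathbb R\tau\quad\text{if }|P|\ge3.$$

### Faults in all thrusters

Let $S=\{1,\dots,5\}$. In (2), the families with $\ell=5$ and $\ell=4$ give the ratios $3/5$ and $3/4$. Those with $\ell=3$ give at least $2/3$. For $\ell=2$ the numerator is at least two, unless the family consists of $\{j\}$ and its complement, with $j\in\{4,5\}$ and $\tau$ a multiple of $G_j$. In that case the numerator is one. For $\ell=1$ the numerator vanishes only when $P_1=S$ and $\tau=0$. Thus
$$\eta_S(\tau)=\begin{cases}0&\text{if }\tau=0,\\ 1/2&\text{if }\tau\text{ is a nonzero multiple of }G_4\text{ or }G_5,\\ 3/5&\text{otherwise.}\end{cases}$$

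Suppose the faults contain no oscillation with period shorter than $100$ s, so that $\pi/\Omega=50$ s. At a general constant command, the critical switching period for five simultaneous faults is $30$ s. Any period below $25$ s suffices for all command histories that stay away from zero and leave an input margin.

### Two faults in unknown thrusters

For $|S|=4$, the four singletons give the ratio $3/4$, and every other family gives at least one. Hence $\eta_S(\tau)=3/4$ for every command, including zero. By Remark 3.3, any two faulty thrusters can be located and their losses estimated when $h<37.5$ s. This includes faults whose sizes are such that, under a fixed allocation, one pair of thrusters imitates another.

### A symmetric operating point

Symmetry can lower the index much further. Consider a hexarotor whose normalized effectiveness matrix has columns
$$\big(1,\ \cos(j\pi/3),\ \sin(j\pi/3),\ (-1)^j\big)^T,\qquad j=1,\dots,6,$$
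hovering at $\tau=(1,0,0,0)^T$, with all six rotors in $S$. Every exact allocation gives equal inputs to opposite rotors, and $\dim\mathcal K=3$. Each of the three opposite pairs $P$ has $\Lambda_\tau(P)=\mathbb R\tau$, so $\eta_S(\tau)\le1/3$.

Conversely, the uniform allocation shows that $\Lambda_\tau(P)\ne0$ for every nonempty $P$. So families with $\ell\le3$ give at least $1/3$. For $\ell\ge4$, identity (6) bounds the numerator from below by $\ell-2\ge\ell/2$. Hence $\eta_S(\tau)=1/3$. In hover, the allocation must be switched twice as fast as the count of four equations and six unknowns suggests.
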